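# Warm-Starts for the Price of One Cold Start: Tracking Sets of Optimal Solutions in L-/L♮-Convex Function Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue and Oki showed that warm-starts for L-/L♮-convex function minimization can be learned even when optimal solutions are not unique. On $T$ instances with $n$ variables of range $C$, their method pays $O(C\sqrt{nT})$ additional iterations to compete with the best fixed prediction, and this regret bound is tight. Since $C$ can be exponential in the input size, the result leaves open whether learning ever repays its cost within polynomially many instances.

We show that, up to polylogarithmic factors, learning costs no more than solving a single instance from scratch. Our deterministic online algorithm solves all instances exactly with $\tilde O(n+T+H+\sqrt{TP})$ local optimization steps, including those spent on learning. This holds against every sequence of predictions, where $H$ is their total distance to the sets of optimal solutions and $P$ is their total $\ell_1$-movement. The main ingredient is a learner that maximizes an entropic function of a shortest-path metric built from the slacks of past inequalities. It makes progress proportional to the number of disjoint inequalities that its prediction substantially violates.

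## 1 Introduction

A solver that meets many similar instances should become faster as it goes. Dinitz et al. (2021) proved a guarantee of this kind for bipartite matching. Sakaue and Oki (2022) extended it to L-/L♮-convex function minimization, which covers discrete energy minimization and the duals of weighted bipartite matching and matroid intersection.

Sakaue and Oki (2023) then observed that such problems can have arbitrarily many optimal solutions. The appropriate error of a prediction $u$ for a function $g$ is therefore its distance $\bar\mu(u;g)$ to the *set* of minimizers. They showed that steepest descent, warm-started by online gradient descent (OGD), solves instances $g_1,\dots,g_T$ in
$$O\Big(T+\sum_{t=1}^T\bar\mu(u;g_t)+C\sqrt{nT}\Big)\tag{1}$$
iterations, for every fixed $u\in[-C,C]^n$.

Bound (1) should be compared with using no predictions at all. A scaling algorithm solves each instance from a cold start in $O(n\log C)$ iterations. The comparison raises three issues.

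1. The last term of (1) exceeds the cost of $T$ cold starts until $T$ is about $C^2/(n\log^2C)$, which can be exponentially large. The regret bound behind this term is tight, so better regret minimization for $\bar\mu$ cannot help.
2. Learning has its own cost. For a general function, the known method spends $O(n^2\log^2C)$ local optimization steps per round to obtain a subgradient, which is more than a cold start.
3. The benchmark cannot follow instances that drift. With unique optima, reusing the previous solution competes with every moving prediction (Blum and Srinivas, 2025). With sets of optima it does not. If $\arg\min g_t=[tC/T,\infty)$ in one dimension, reuse travels a total distance of $C$, although the fixed prediction $C$ is always optimal.

We resolve all three issues.

| Method | Benchmark | Local optimization steps, including learning |
|---|---|---|
| Cold starts (Kolmogorov and Shioura, 2009) | none | $O(nT\log C)$ |
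| OGD (Sakaue and Oki, 2023) | fixed | $O(H+T+C\sqrt{nT}+n^2T\log^2C)$ |
| Theorem 1 (i) | moving | $\tilde O(H+T+n+\sqrt{TP})$ |
| Theorem 1 (ii) | moving | $O(H+T)+\tilde O(n^2+nP)$ |

*Table 1: Bounds for general L-/L♮-convex functions. For benchmark predictions $u_1,\dots,u_T$, we write $H=\sum_t\bar\mu(u_t;g_t)$ and $P=\sum_{t\ge2}\|u_t-u_{t-1}\|_1$. A fixed benchmark has $P=0$.*

### 1.1 Our Contribution

Our main result is Theorem 1, summarized in Table 1. An algorithm that is handed the best fixed prediction in advance takes $O(H+T)$ steps. We match this, up to polylogarithmic factors, at an additional cost of one cold start. The same algorithm competes with all moving predictions at once. It needs no knowledge of $T$, $H$ or $P$, and its price for drift has no polynomial dependence on $n$ or $C$.

We avoid the regret lower bound by changing what the learner pays for. Section 3 shows that a solver can correct $r$ arbitrarily wrong coordinates, together with errors below $r$ in all other coordinates, in $\tilde O(r)$ steps. The learner may therefore discard coordinates at unit price, whatever their errors. The benchmark is still measured by $\bar\mu$.

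Section 4 contains the main technical work, a learner for this discarding loss. The loss is not convex, and the standard cutting-plane analysis does not control it. A prediction may violate $k$ disjoint inequalities, and so pay $k$, while the inequalities are so correlated that together they remove only a constant fraction of the candidate solutions. That analysis gives an overhead of order $n^2$ rather than $n$.

We instead regard the slacks of past inequalities as edge lengths and measure how spread out the resulting metric is. This gives a concave potential with range $\tilde O(n)$. Comparing two consecutive maximizers with their midpoint shows that each discarded coordinate pays separately for a drop in the potential.

Section 5 shows how to obtain the inequalities that the learner needs. This costs no more than our bound for solving the instance.

**Remarks and Limitations.** Our bounds count local optimization steps. All other computation takes polynomial time and does not evaluate the functions. It includes convex programming, however, so we do not claim better running times for explicit problems such as bipartite matching. We assume integer-valued functions, and $\tilde O$ hides powers of $\log(nCM)$, where $M$ is a Lipschitz constant. The terms $n$ and $\sqrt{TP}$ are necessary in the learning problem (Appendix C), but we do not prove an unconditional lower bound on the number of local optimization steps.

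### 1.2 Related Work

Khodak et al. (2022) introduced online learning of warm-starts. The closest work to ours is Sakaue and Oki (2023), from which we take the benchmark $\bar\mu$ and the idea of learning from inequalities that describe the minimizers. Chen et al. (2022) gave a matching algorithm whose running time depends on the number of wrong coordinates. Blum and Srinivas (2025) compete with moving predictions when each instance has one designated solution. Dynamic regret bounds for OGD (Zinkevich, 2003) apply to $\bar\mu$ but depend polynomially on $C$.

Tracking sets of solutions resembles convex body chasing, whose competitive ratio is polynomial in the dimension (Bubeck et al., 2020). Better ratios are known for packing and covering constraints (Bhattacharya et al., 2023). Those problems charge the algorithm for moving, whereas ours charges it for finding a solution. Alon et al. (2026) learn a linear order from one violated comparison per round. We need a bound on the total number of disjoint violations when many arrive together.

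Several ingredients have classical origins. Predicting with the optimizer of a potential follows Vaidya's (1996) volumetric method. Optimizing over all past trajectories follows the work functions of metrical task systems (Borodin et al., 1992). Our potential is an entropic transport cost (Sinkhorn, 1964; Cuturi, 2013). The solver combines scaling (Murota, 2003) with a decreasing $\ell_1$-type penalty, which is also used to keep iterates sparse in regression (Xiao and Zhang, 2013). Reading inequalities from a lattice of minimizers goes back to Picard and Queyranne (1980).

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge2$. For $X\subseteq V$, let $\chi_X$ be its indicator vector, and write $w(X)=\sum_{i\in X}w_i$. The symbols $\vee$ and $\wedge$ denote element-wise maximum and minimum. Define
$$\|p\|_\infty^\pm=\max_i\max\{0,p_i\}+\max_i\max\{0,-p_i\},\qquad \operatorname{span}(p)=\max_ip_i-\min_ip_i,$$
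$$\bar\mu(p;g)=\min\{\|p^*-p\|^\pm_\infty : p^*\in\operatorname{conv}(\arg\min g)\}.$$

### 2.1 L-/L♮-Convex Functions

Let $g:\mathbb Z^V\to\mathbb R\cup\{+\infty\}$ have non-empty effective domain $\operatorname{dom}g$. It is *L♮-convex* if
$$g(p)+g(q)\ge g((p-c\mathbf 1)\vee q)+g(p\wedge(q+c\mathbf 1))\qquad(p,q\in\mathbb Z^V,\ c\in\mathbb Z_{\ge0}).\tag{2}$$
It is *L-convex* if, in addition, it is linear in the direction $\mathbf 1$. An L-convex function with a minimizer is constant in that direction, so the norm in the definition of $\bar\mu$ can then be replaced with the span.

We use the following facts (Murota, 2003, Chapters 7 and 8).

- L♮-convexity is preserved by adding a separable convex function, by the substitution $p\mapsto q+\alpha p$ for a non-zero integer $\alpha$, and by passing to the indicator function of the domain.
- A point $p\in\operatorname{dom}g$ is a minimizer if $g(p\pm\chi_X)\ge g(p)$ for all $X\subseteq V$.
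- (Separation.) If $g$ and $h$ are L♮-convex, their domains meet, and $g\ge-h$, then an affine function lies between $-h$ and $g$.

We also need a consequence of (2), proved in Appendix A.

**Lemma 1.** *Let $g$ be L♮-convex, let $x,y\in\operatorname{dom}g$, and let $0\le a\le b$ be integers. Put $\phi_i=\min\{\max\{y_i-x_i-a,0\},b-a\}$. Then*
$$g(x+\phi)+g(y-\phi)\le g(x)+g(y).$$
*In particular, if $x$ is a minimizer and $X=\{i:y_i>x_i\}$, then $g(y-\chi_X)\le g(y)$.*

### 2.2 Local Optimization and Steepest Descent

A local optimization step, or *call*, takes $p\in\operatorname{dom}g$, $\alpha\in\mathbb Z$ and $w\in\mathbb Q^V$. It returns a solution and the value of
$$\min_{X\subseteq V}\ g(p+\alpha\chi_X)+w(X).$$
This is one submodular function minimization on $V$. For discrete energy minimization, it is one minimum cut computation.

The steepest descent method repeatedly moves to a best point of the form $p\pm\chi_X$ until none improves on $p$.

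**Proposition 1** (Murota and Shioura, 2014). *For an L♮-convex function with a minimizer $p^*$, steepest descent from a feasible point $p^\circ$ finds a minimizer in at most $\|p^*-p^\circ\|_\infty^\pm+1$ iterations.*

An iteration takes $O(1)$ calls. This remains true if we add a separable convex function, restrict to a box, or use steps $\pm\alpha\chi_X$. By repeatedly halving $\alpha$, one can minimize $g$ over a box of side $O(C)$ from any feasible point in it with $O(n\log C)$ calls (Kolmogorov and Shioura, 2009). Their bound is still quoted as the best known (Zambelli, 2026).

## 3 Oracle Complexity Bound

Instances arrive one at a time, and each must be minimized exactly before the next arrives. They may be chosen adversarially.

**Assumption 1.** There are known integers $C,M\ge2$ such that each $g_t:\mathbb Z^V\to\mathbb Z\cup\{+\infty\}$ is L-convex, has a minimizer in $[0,C]^V$, and satisfies $|g_t(p)-g_t(q)|\le M\|p-q\|_\infty$ on its domain. The domain is given as a system of inequalities $p_j-p_i\le\gamma$.

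The system is used only for projecting onto the domain, a step that the framework of Sakaue and Oki also requires. The constant $M$ can be small even when $C$ is huge. It is $O(n)$ for the duals of bipartite matching and matroid intersection.

The assumption also covers L♮-convex functions, through the L-convex function $\tilde g(p_0,p)=g(p-p_0\mathbf 1)$. A call for $\tilde g$ takes two calls for $g$. The map $u\mapsto(C,u+C\mathbf 1)$ sends $[-C,C]^V$ into $[0,2C]^{n+1}$ and preserves both $\bar\mu$ and $\ell_1$-distances.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $L=\lceil\log_2(nCM)\rceil$. For $u_1,\dots,u_T\in[0,C]^V$, put*
$$H=\sum_{t=1}^T\bar\mu(u_t;g_t),\qquad P=\sum_{t=2}^T\|u_t-u_{t-1}\|_1.$$
*For each of the following bounds, there is a deterministic polynomial-time online algorithm that minimizes every $g_t$ and whose total number of calls obeys the bound for all $T$ and all $u_1,\dots,u_T$ simultaneously:*

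*(i)* $\ O\big(L^3(H+T)+L^5\sqrt{TP}+L^7n\big)$;

*(ii)* $\ O\big(H+T+L^4nP+L^6n^2\big)$.

For i.i.d. instances, (i) bounds the expected cost per instance by
$$\tilde O\Big(1+\min_{u\in[0,C]^V}\mathbb E[\bar\mu(u;g)]+n/T\Big).$$
Thus $n$ instances suffice to absorb the cost of learning, where (1) needs $nC^2$. For $T=1$ we can take $H=P=0$, so replacing $n$ in (i) with $n^{1-\varepsilon}$ would improve the best known bound for a single cold start.

Each round has three phases: solving the instance, extracting inequalities, and updating the prediction. We describe the first phase here and prove Theorem 1 in Section 6.

Fix an instance $g$ and an integer prediction in $[0,C]^V$, and translate the coordinates so that **the prediction is $\mathbf 0$**. Call a power of two $r$ *sufficient* if some minimizer $p^*$ has at most $r$ coordinates with $|p_i^*|\ge r$. Every $r\ge n$ is sufficient. Define the penalty
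$$\rho_r(p)=\sum_{i\in V}\max\{|p_i|-r,0\}.$$

> **Algorithm 1** (penalized scaling with parameter $r$)
> 1. Start from a minimizer of $\rho_r$ over $\operatorname{dom}g$.
> 2. For $\lambda=M,M/2,M/4,\dots$, ending with the first value below $1/n$: for $\alpha=\alpha_0,\alpha_0/2,\dots,1$, run steepest descent on $g+\lambda\rho_r$ from the current point with steps $\pm\alpha\chi_X$.
> 3. Return the current point.

Here $\alpha_0=(nCM)^{O(1)}$ is a power of two fixed in Appendix B. Step 1 is the dual of a minimum-cost flow problem and uses no calls.

**Lemma 2.** *Algorithm 1 returns a minimizer of $\rho_r$ over $\arg\min g$. If $r\le8n$ is sufficient, it makes $O(rL^2)$ calls.*

The proof, in Appendix B, shows that the penalty confines all large moves to $O(r)$ coordinates. Each scale then takes $O(r)$ iterations instead of $O(n)$.

## 4 Learning Predictions

We study the following game. In round $t$, the learner announces $\hat p_t\in[0,C]^V$. It then receives a finite list $E_t$ of inequalities $p_j-p_i\le\gamma$, with $i\ne j$ and integer $|\gamma|\le C$. The list may depend on $\hat p_t$, and different lists may contradict each other.

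For $S\subseteq V$, let $f_t^S(p)$ be the maximum of zero and the violations $p_j-p_i-\gamma$ over the inequalities in $E_t$ with $i,j\notin S$. Write $f_t=f_t^\emptyset$. Given a price $A\ge1$ for discarding a coordinate, the learner's loss is
$$h_t=\min_{S\subseteq V}\big\{f_t^S(\hat p_t)+A|S|\big\}.$$

**Theorem 2.** *For all integers $A,\beta\ge1$, there is a deterministic polynomial-time learner such that, for all $T$ and $u_1,\dots,u_T\in[0,C]^V$,*
$$\sum_{t=1}^Th_t\le2\sum_{t=1}^Tf_t(u_t)+O\Big(\beta T+A\log^2(nA)\Big(n\log n\log C+\frac P\beta\Big)\Big).$$

### 4.1 An Entropic Potential for Metrics

For a pseudometric $d$ on $V$, define
$$\psi(d)=\min_\pi\sum_{i,k\in V}\pi_{ik}\big(d(i,k)+\ln\pi_{ik}\big),$$
where $\pi$ ranges over the doubly stochastic matrices. As a minimum of affine functions with non-negative coefficients, $\psi$ is concave and non-decreasing. The identity matrix gives $\psi\le0$, and the entropy bound for each row gives $\psi\ge-n\ln n$.

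**Lemma 3.** *There is a positive minimizing matrix $\pi$ with the following properties.*

*(a) For every doubly stochastic $\bar\pi$,*
$$\sum_{i,k}\bar\pi_{ik}\big(d(i,k)+\ln\bar\pi_{ik}\big)=\psi(d)+\sum_{i,k}\bar\pi_{ik}\ln\frac{\bar\pi_{ik}}{\pi_{ik}}.$$

*(b) For all $i,j,k$, we have $\pi_{ik}\le e^{-d(i,k)}$ and $\pi_{ik}\le e^{2d(i,j)}\pi_{jk}$.*

*(c) If $\tilde d(i,k)\le d(i,k)+c_i+c_k$ for all $i,k$, then $\psi(\tilde d)\le\psi(d)+2\sum_ic_i$.*

*Proof.* Every positive symmetric matrix has a symmetric doubly stochastic scaling (Sinkhorn, 1964). Hence $\pi_{ik}=y_iy_ke^{-d(i,k)}$ is doubly stochastic for some positive $y$. Substituting $d(i,k)=\ln y_i+\ln y_k-\ln\pi_{ik}$ shows that the left side of (a) equals
$$2\sum_i\ln y_i+\sum_{i,k}\bar\pi_{ik}\ln(\bar\pi_{ik}/\pi_{ik}).$$
The second sum is non-negative and vanishes at $\bar\pi=\pi$. This proves that $\pi$ is a minimizer, and it proves (a).

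For (b), the first bound follows from $y_i^2=\pi_{ii}\le1$. For the second, write $\pi_{ik}=y_ke^{-d(i,k)}/\sum_my_me^{-d(i,m)}$. Replacing $i$ with $j$ changes the numerator and the denominator by a factor of at most $e^{d(i,j)}$ each. For (c), use $\pi$ in the definition of $\psi(\tilde d)$. ∎

### 4.2 The Learner

Let $J$ be the smallest positive integer with $2^J\ge16nA(2000J)^2$, so that $J=O(\log(nA))$. Set
$$\theta=\frac J{J+1},\qquad\kappa=\frac1{(2000J)^2},\qquad\eta=\frac\kappa A,\qquad\nu=\frac{16}\beta.$$
We measure a metric at the scales $\mathcal R=\{2^m\beta:0\le m\le\lceil\log_2(6C)\rceil\}$ by
$$\Psi(d)=\sum_{R\in\mathcal R}\psi(d/R^\theta)\in[-|\mathcal R|\,n\ln n,\ 0].$$

A *history* $x$ at time $t$ consists of

- positions $p^0,\dots,p^t\in[0,C]^V$;
- moves $z^{\tau,+},z^{\tau,-}\in[0,C]^V$ with $p^\tau-p^{\tau-1}=z^{\tau,+}-z^{\tau,-}$, for $1\le\tau\le t$;
- allowances $\xi_\tau$ with $f_\tau(p^\tau)\le\xi_\tau\le2C$, for $1\le\tau\le t$.

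The histories form a non-empty polytope. We also set $\xi_0=0$ and let $E_0$ consist of the inequalities $p_j-p_i\le C$ for all $i\ne j$.

Build an undirected graph on $V\times\{0,\dots,t\}$, where node $(i,\tau)$ has position $p_i^\tau$. Each edge has two non-negative *slacks* $a$ and $b$, which are affine in $x$.

- An inequality $p_j-p_i\le\gamma$ in $E_\tau$ gives an edge between $(i,\tau)$ and $(j,\tau)$, with $a=\gamma+p_i^\tau-p_j^\tau+\xi_\tau$ and $b=\xi_\tau$.
- Nodes $(i,\tau-1)$ and $(i,\tau)$ are joined by an edge with $a=z_i^{\tau,+}$ and $b=z_i^{\tau,-}$.

In both cases,
$$a-b\ \text{ equals the difference of the endpoint positions plus a constant.}\tag{3}$$

Give each edge the length $a^\theta+b^\theta$, and let $d_x(i,k)$ be the distance between $(i,t)$ and $(k,t)$. It is finite because of $E_0$. Define
$$F_t(x)=\Psi(d_x)-\eta\sum_{\tau=1}^t\xi_\tau-\nu\sum_{\tau=1}^t\|z^{\tau,+}+z^{\tau,-}\|_1,\qquad W_t=\max_xF_t(x).$$

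For each $t\ge0$, the learner computes a history $x_t$ with $F_t(x_t)\ge W_t-\eta$. **Its prediction $\hat p_{t+1}$ is the last position of $x_t$.**

Each $d_x(i,k)$ is a minimum of concave functions of $x$, so $F_t$ is concave. It can be evaluated to any accuracy by computing shortest paths and solving the convex programs that define $\psi$. The ellipsoid method therefore finds $x_t$ in polynomial time (Grötschel et al., 1988, Chapter 4).

### 4.3 Stability of the Maximizer

Let $F_t^+$ be the function $F_t$ obtained when $E_t$ is replaced with the empty list and $\xi_t$ is fixed to zero. We first show that the new moves alone can hardly increase the potential.

**Lemma 4.** $\max F_t^+\le W_{t-1}+\eta$.

*Proof.* Without $E_t$, each node $(i,t)$ is a leaf, attached by an edge of length $c_i=(z_i^{t,+})^\theta+(z_i^{t,-})^\theta$. Since $\theta\ge1/2$, we have $\sum_{R\in\mathcal R}R^{-\theta}\le4\beta^{-\theta}$. By Lemma 3 (c), adding the last layer to a history raises $\Psi$ by at most $8\beta^{-\theta}\sum_ic_i$.

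For $s\ge0$ we have $s^\theta\le2s+2^{-J}$, as one sees by distinguishing whether $s\ge2^{-(J+1)}$. Applying this to the $2n$ numbers $z_i^{t,\pm}/\beta$ bounds the increase by
$$\nu\|z^{t,+}+z^{t,-}\|_1+16n2^{-J}.$$
The first term is cancelled by the charge for the new moves. The second is at most $\eta$ by the choice of $J$. ∎

The next lemma is the core of the paper.

**Lemma 5.** $h_t\le2(W_{t-1}-W_t)/\eta+\beta+8$.

*Proof.* Let $x$ be $x_{t-1}$ extended by $p^t=p^{t-1}$ and zero moves. Let $x'=x_t$, with last position $p'$ and last allowance $\xi'$. Let $\bar x$ be the midpoint of $x$ and $x'$, with its last allowance set to zero. Both $x$ and $\bar x$ are feasible for $F_t^+$.

Let $d$ and $\bar d$ be the metrics of $x$ and $\bar x$ in the graph without $E_t$. Let $d'$ be the metric of $x'$ in the graph with $E_t$. Note that $d$ is also the metric of $x_{t-1}$. Edge lengths are concave, and additional edges only shorten distances. Hence, for each scale $R$,
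$$\varepsilon_{ik}:=R^{-\theta}\Big(\bar d(i,k)-\frac{d(i,k)+d'(i,k)}2\Big)\ge0.$$

*Step 1: splitting the gain at the midpoint among the coordinates.* For a scale $R$, let $\pi,\pi',\bar\pi$ be the matrices of Lemma 3 for $d/R^\theta$, $d'/R^\theta$ and $\bar d/R^\theta$. Applying Lemma 3 (a) to the first two metrics gives
$$\psi(\bar d/R^\theta)=\frac{\psi(d/R^\theta)+\psi(d'/R^\theta)}2+\sum_i\Gamma_{i,R},\qquad\Gamma_{i,R}=\sum_k\bar\pi_{ik}\ln\frac{\bar\pi_{ik}}{\sqrt{\pi_{ik}\pi'_{ik}}\,e^{-\varepsilon_{ik}}}.$$
By Jensen's inequality and $-\ln s\ge1-s$,
$$\Gamma_{i,R}\ge1-\sum_k\sqrt{\pi_{ik}\pi'_{ik}}\,e^{-\varepsilon_{ik}}=\sum_k\Big[\tfrac12\big(\sqrt{\pi_{ik}}-\sqrt{\pi'_{ik}}\big)^2+\sqrt{\pi_{ik}\pi'_{ik}}\,(1-e^{-\varepsilon_{ik}})\Big].\tag{4}$$
In particular, $\Gamma_{i,R}\ge0$. The charges in $F_t$ are linear, so Lemma 4 yields
$$W_{t-1}+\eta\ge F_t^+(\bar x)=\frac{F_{t-1}(x_{t-1})+F_t(x_t)}2+\frac{\eta\xi'}2+\sum_{i,R}\Gamma_{i,R}.$$
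Let $S$ be the set of $i$ with $\Gamma_{i,R}>\kappa$ for some $R$. Since $x_{t-1}$ and $x_t$ are optimal up to $\eta$, and $\kappa=A\eta$, we obtain
$$\xi'+2A|S|\le(W_{t-1}-W_t)/\eta+4.\tag{5}$$
It now suffices to prove $f_t^S(\hat p_t)\le2\xi'+\beta$.

Fix an inequality $p_j-p_i\le\gamma$ in $E_t$ with $i,j\notin S$. Its slacks at $x'$ are $a'=\gamma+p_i'-p_j'+\xi'$ and $\xi'$, and $a'+\xi'\le6C$. Let $R$ be the smallest scale with $R\ge a'+\xi'$. Then
$$d'(i,j)\le2R^\theta,\qquad R/2\le a'+\xi'+\beta.\tag{6}$$
We work at this scale from now on.

*Step 2: finding a common reference coordinate.* Call $k$ *regular for $i$* if
$$\pi'_{ik}\ge\frac1{400n},\qquad\pi_{ik}\ge\frac{\pi'_{ik}}4,\qquad\varepsilon_{ik}\le1600\kappa.$$
We bound the mass that row $i$ of $\pi'$ gives to the other indices, using $\Gamma_{i,R}\le\kappa$.

- Indices failing the first condition have mass at most $1/400$.
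- An index failing the second contributes at least $\pi'_{ik}/8$ to (4). These indices have mass at most $8\kappa\le1/400$.
- An index satisfying the second but failing the third contributes at least $\frac12\pi'_{ik}(1-e^{-1600\kappa})\ge400\kappa\pi'_{ik}$. These indices have mass at most $1/400$.

The same bounds hold for $j$. By (6) and Lemma 3 (b), $\pi'_{ik}\le e^4\pi'_{jk}$ for all $k$. Hence row $i$ gives mass at most $3(1+e^4)/400<1$ to the indices that fail to be regular for $i$ or for $j$. Fix an index $k$ that is regular for both.

*Step 3: bounding the displacement relative to the reference.* Put $\Delta=\hat p_t-p'$. We claim that $|\Delta_i-\Delta_k|\le R/4$.

By regularity and Lemma 3 (b), both $d(i,k)$ and $d'(i,k)$ are at most $R^\theta\ln(1600n)$. Therefore
$$\bar d(i,k)/R^\theta\le\ln(1600n)+1\le J.$$
Take a path that attains $\bar d(i,k)$. For each slack on this path, let $Rs$, $Rs'$ and $R\bar s$ be its values at $x$, $x'$ and $\bar x$. Put $\zeta=|s-s'|/(2\bar s)\in[0,1]$, with $\zeta=0$ if $\bar s=0$. All sums below run over these slacks.

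We have $\sum\bar s^\theta\le J$, and so each slack satisfies $\bar s^{1-\theta}=(\bar s^\theta)^{1/J}\le J^{1/J}\le2$. The binomial coefficients $\binom{\theta}{2m}$ are negative for $m\ge1$, so
$$\frac{(1+\zeta)^\theta+(1-\zeta)^\theta}2\le1-\frac{\theta(1-\theta)}2\zeta^2\le1-\frac{\zeta^2}{8J}.$$
The same path gives upper bounds on $d(i,k)$ and $d'(i,k)$. Thus
$$1600\kappa\ge\varepsilon_{ik}\ge\sum\Big(\bar s^\theta-\frac{s^\theta+s'^\theta}2\Big)\ge\frac1{8J}\sum\bar s^\theta\zeta^2.$$
We now sum (3) along the path and apply the Cauchy–Schwarz inequality:
$$\frac{|\Delta_i-\Delta_k|}R\le\sum|s-s'|=2\sum\bar s\zeta\le4\sum\bar s^\theta\zeta\le4\sqrt{J\cdot12800J\kappa}<\frac14.$$
This proves the claim.

The claim holds for $j$ as well, so $|\Delta_i-\Delta_j|\le R/2$. By (6), the violation at $\hat p_t$ is
$$(p'_j-p'_i-\gamma)+(\Delta_j-\Delta_i)\le(\xi'-a')+(a'+\xi'+\beta)=2\xi'+\beta.$$
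Together with (5), this proves the lemma. ∎

*Proof of Theorem 2.* Consider the history with $p^0=u_1$, $p^t=u_t$ and $\xi_t=f_t(u_t)$, whose moves are the positive and negative parts of $p^t-p^{t-1}$. It shows that
$$W_T\ge-|\mathcal R|\,n\ln n-\eta\sum_tf_t(u_t)-\nu P.$$
Since $W_0\le0$, summing Lemma 5 gives
$$\sum_th_t\le2\sum_tf_t(u_t)+(\beta+8)T+2A(2000J)^2\Big(|\mathcal R|\,n\ln n+\frac{16P}\beta\Big).\qquad∎$$

## 5 Obtaining Inequalities of Minimizers

The learner does not need a full description of $\arg\min g$. It needs only enough inequalities to account for the cost of the current round. Call an inequality *valid* if every minimizer of $g$ satisfies it, and call two inequalities *disjoint* if they share no variable. We again translate the prediction to $\mathbf 0$.

**Theorem 3.** *Let $r\ge8$ be a power of two such that $r/2$ is not sufficient. Given a minimizer of $\rho_r$ over $\arg\min g$, we can find $r/8$ pairwise disjoint valid inequalities, each violated at $\mathbf 0$ by at least $r/2$, with $O(r)$ calls.*

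For a minimizer $q$ of $g$, let
$$\mathcal D=\{X\subseteq V:q-\chi_X\in\arg\min g\}.$$
This family contains $\emptyset$ and $V$ and is closed under union and intersection. Since $g$ is integer-valued, one call with $\alpha=-1$ finds either of the following sets:

- the smallest member containing a given set $U$, using weight $-1$ on $U$ and $1/(2n)$ elsewhere;
- the largest member avoiding a given element $j$, using weight $1$ on $j$ and $-1/(2n)$ elsewhere.

**Lemma 6.** *If every member of $\mathcal D$ that contains $i$ also contains $j$, then $p_j-p_i\le q_j-q_i$ is valid.*

*Proof.* Suppose that a minimizer $p$ violates it. After adding a multiple of $\mathbf 1$ to $p$, we have $p_j=q_j$ and $p_i<q_i$. By Lemma 1, the set $\{k:q_k>p_k\}$ belongs to $\mathcal D$. It contains $i$ but not $j$, a contradiction. ∎

**Lemma 7.** *Suppose that the restriction of a minimizer $q$ to $V'\subseteq V$ has span $s\ge1$. Two calls find either a minimizer whose span on $V'$ is less than $s$, or a valid inequality $p_j-p_i\le-s$ with $i,j\in V'$.*

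*Proof.* Let $U$ and $D$ be the subsets of $V'$ on which $q$ is largest and smallest, respectively. Find the smallest $X\in\mathcal D$ containing $U$. If $X\cap D=\emptyset$, then $q-\chi_X$ has smaller span on $V'$.

Otherwise, choose $j\in X\cap D$ and find the largest $Y\in\mathcal D$ avoiding $j$. There is some $i\in U\setminus Y$, since $U\subseteq Y$ would imply $X\subseteq Y$. Every member containing $i$ contains $j$, so Lemma 6 applies. ∎

*Proof of Theorem 3.* Let $q$ be the given point and $m=r/8$.

Suppose first that there is a set $I$ of $m$ coordinates with $q_i>r$. For each $i\in I$, find the smallest $X_i\in\mathcal D$ containing $i$. For $I'\subseteq I$, the set $X=\bigcup_{i\in I'}X_i$ belongs to $\mathcal D$. The optimality of $q$ gives
$$0\le\rho_r(q-\chi_X)-\rho_r(q)\le|\{j\in X:q_j\le-r\}|-|I'|.$$
By Hall's theorem, we can choose distinct $j(i)\in X_i$ with $q_{j(i)}\le-r$. Lemma 6 then gives $m$ disjoint valid inequalities, each violated by more than $2r$. The case of $m$ coordinates with $q_i<-r$ is symmetric.

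In the remaining case, $Z=\{i:|q_i|>r\}$ has fewer than $2m$ elements. Apply Lemma 7 repeatedly with $V'=V\setminus Z$. When it returns a minimizer, replace $q$ with it. When it returns an inequality, record the inequality and add its two variables to $Z$. Stop after recording $m$ inequalities.

Throughout, $|Z|<4m=r/2$. Since $r/2$ is not sufficient, $V'$ is non-empty and the span of $q$ on $V'$ is at least $r/2$. Otherwise, adding a multiple of $\mathbf 1$ would make $|q_i|<r/2$ on $V'$. Thus every recorded inequality is violated by at least $r/2$. The span starts at no more than $2r$ and never increases, so there are at most $2r+m$ repetitions. ∎

## 6 Proof of Theorem 1

In both parts, the solver is given the prediction $\lfloor\hat p_t\rfloor$. The list $E_t$ consists of valid inequalities that this point violates, written in the original coordinates. Both the point and some minimizer lie in $[0,C]^V$, so $|\gamma|\le C$. Rounding changes each violation by less than one.

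For a valid inequality and any $p^*\in\operatorname{conv}(\arg\min g_t)$, we have $u_j-u_i-\gamma\le\operatorname{span}(u-p^*)$. Hence
$$f_t(u)\le\bar\mu(u;g_t)\quad\text{for all }u.\tag{7}$$

**Part (i).** First fix $\beta$, and run the learner with $A=1$. In round $t$, try Algorithm 1 with $r=8,16,32,\dots$, aborting each attempt when it exceeds the bound of Lemma 2. Let $r$ be the first value for which the algorithm finishes, so that $r\le\max\{8,2n\}$.

If $r=8$, let $E_t$ be empty. Otherwise $r/2$ is not sufficient, and we obtain $E_t$ from Theorem 3. The round costs $O(rL^2)$ calls, which is at most $O(nL^2)$.

When $r>8$, any set $S$ with $|S|<r/8$ misses one of the disjoint inequalities, and then $f_t^S(\hat p_t)\ge r/2-1$. Thus $r\le8(1+h_t)$ in every round. By Theorem 2 and (7), the total number of calls is
$$O\big(L^2(H+\beta T+L^2P/\beta+L^4n)\big).\tag{8}$$

To avoid choosing $\beta$, keep one copy of this algorithm for each $\beta\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Give each instance only to a copy that has made the fewest calls so far. Passing to a subsequence does not increase $H$, $T$ or $P$, so each copy satisfies (8) with its own $\beta$. Moreover, the totals of any two copies differ by at most the cost of one round, which is $O(nL^2)$. The overall number of calls is therefore $O(L)$ times the minimum of (8) over the available $\beta$.

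If $\sqrt{P/T}\le n$, take $\beta$ within a factor of two of $\max\{1,\sqrt{P/T}\}$ to obtain (i). Otherwise $nT<\sqrt{TP}$, and (i) follows from the bound of $O(nL^2)$ calls per round.

**Part (ii).** Run the learner with $\beta=1$ and $A=nL^2$. Translate the rounded prediction to $\mathbf 0$, and let $\mu\le2C$ be the smallest span of a minimizer of $g_t$. There are two ways to find a minimizer.

1. Compute a point of $\operatorname{dom}g_t$ of smallest span, which needs no calls, and run steepest descent from it. This point is within distance $2\mu$ of a minimizer. By Proposition 1, $O(1+\mu)$ calls give a minimizer of span $O(1+\mu)$.
2. Find by binary search the least $s\le2C$ such that $[0,s]^V$ contains a minimizer. Each test minimizes $g_t$ over a box by scaling, and the box with $s=2C$ gives the optimal value. This takes $O(nL^2)$ calls and gives a minimizer of span $\mu$.

Follow each method by repeated applications of Lemma 7 with $V'=V$, until the span is zero or an inequality is found. The span never falls below $\mu$. This therefore adds $O(1+\mu)$ calls to the first method and $O(1)$ calls to the second. If $\mu>0$, it ends with a valid inequality violated by at least $\mu$.

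Interleave the two complete procedures, stop when one finishes, and let $E_t$ contain its inequality, if any. The round costs $O(1+\min\{\mu,A\})$ calls, while $h_t\ge\min\{\mu-1,A\}$. Theorem 2 and (7) now give (ii). ∎

## 7 Conclusion

We have shown that, for L-/L♮-convex minimization with non-unique optimal solutions, learning a warm-start takes about as many local optimization steps as one cold start. The guarantee includes the cost of obtaining feedback, depends only polylogarithmically on the range of the solutions, and extends to drifting predictions. Two questions remain. One is whether the constant ratio of Theorem 1 (ii) can be achieved together with the near-linear overhead of Theorem 1 (i). The other is whether our potential can be maintained by a fast combinatorial algorithm.

# Appendix

## A Proof of Lemma 1

For an integer $c\ge0$, let $z_c=y\wedge(x+c\mathbf 1)$. By (2), $z_c\in\operatorname{dom}g$. Also, $\phi=z_b-z_a$. Applying (2) with $(p,q,c)=(z_b,x,a)$ and with $(p,q,c)=(y,z_a,b-a)$ gives
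$$g(z_b)+g(x)\ge g(x+\phi)+g(z_a),\qquad g(y)+g(z_a)\ge g(y-\phi)+g(z_b).$$
Adding these proves the first claim. The second is the case $a=0$, $b=1$, combined with $g(x+\phi)\ge g(x)$. ∎

## B Proof of Lemma 2

Write $\rho=\rho_r$. We call the work for one value of $\lambda$ a *phase*, and the work for one pair $(\lambda,\alpha)$ a *stage*.

**Correctness.** Each phase ends with unit steps, and hence at a minimizer $q$ of $g+\lambda\rho$. In the last phase $\lambda<1/n$, so
$$g(q\pm\chi_X)\ge g(q)-\lambda n>g(q)-1\quad\text{for all }X.$$
By integrality, $q$ minimizes $g$. It therefore also minimizes $\rho$ over $\arg\min g$.

For the rest of the proof, let $p^*$ be a minimizer of $g$ such that $B=\{i:|p_i^*|\ge r\}$ has at most $r$ elements.

**Claim 1.** *Let $h$ be an L-convex function minimized by $p^*$, and let $q$ minimize $h+\lambda\rho$, where $\lambda>0$. Then at most $3r$ coordinates satisfy $|q_i|>r$, and $h(q+\phi)\ge h(q)-3r\lambda\|\phi\|_\infty$ for all $\phi\in\mathbb Z^V$.*

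*Proof.* By separation, there is $v\in\mathbb R^V$ such that, for all $\phi\in\mathbb Z^V$,
$$h(q+\phi)-h(q)\ge-\langle v,\phi\rangle\ge\lambda\rho(q)-\lambda\rho(q+\phi).$$
Taking $\phi=\pm\chi_{\{i\}}$ shows that $|v_i|\le\lambda$, with equality if $|q_i|>r$. It also shows that $v_i>0$ implies $q_i\ge r$, and that $v_i<0$ implies $q_i\le-r$.

Let $X=\{i:q_i>p_i^*\}$. Lemma 1 gives $h(q-\chi_X)\le h(q)$, so $v(X)\le0$. Outside $B$, every positive entry of $v$ lies in $X$ and no negative entry does. The positive entries outside $B$ therefore sum to
$$v(X\setminus B)\le-v(X\cap B)\le r\lambda.$$
By symmetry, the negative entries outside $B$ sum to at least $-r\lambda$. Hence $\|v\|_1\le3r\lambda$, and both assertions follow. ∎

Fix a phase with starting point $q$, and let $G=g+\lambda\rho$. Then
$$|\{i:|q_i|>r\}|\le3r,\qquad g(q+\phi)\ge g(q)-6r\lambda\|\phi\|_\infty\quad(\phi\in\mathbb Z^V).\tag{9}$$
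After the first phase, this is Claim 1 for $g$ and $2\lambda$. In the first phase, the first part is Claim 1 for the indicator function of $\operatorname{dom}g$, and the second part follows from $\lambda=M$.

**Claim 2.** *Let $\alpha$ be a power of two, let $\omega=\max\{\alpha,4r\}$, and let $y$ minimize $G$ over $q+\alpha\mathbb Z^V$. Then at most $42r$ coordinates satisfy $|y_i-q_i|\ge\omega$.*

*Proof.* Let $\phi_i=\min\{\max\{y_i-q_i,0\},\omega\}$, and let $m$ be the number of coordinates with $\phi_i=\omega$. Since $\phi\in\alpha\mathbb Z^V$, we have $G(y-\phi)\ge G(y)$. Lemma 1 then gives $G(q+\phi)\le G(q)$. By (9),
$$\rho(q+\phi)-\rho(q)\le6r\omega.$$
A coordinate with $|q_i|\le r$ contributes at least zero to the left side, and at least $\omega-2r\ge\omega/2$ if $\phi_i=\omega$. Each of the at most $3r$ other coordinates contributes at least $-\omega$. Thus $(m-3r)/2-3r\le6r$, that is, $m\le21r$. The coordinates with $y_i-q_i\le-\omega$ are bounded symmetrically. ∎

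**The choice of $\alpha_0$.** After the translation, $g$ has a minimizer $p^\dagger$ with $\|p^\dagger\|_\infty\le C$. Comparing $q$ with $p^\dagger$ in the problem that $q$ solves gives $\rho(q)\le\rho(p^\dagger)\le nC$. Hence $\|q\|_\infty\le r+nC$. Since $\lambda\ge1/(2n)$, every $y$ with $G(y)\le G(q)$ satisfies
$$\rho(y)\le\rho(q)+\frac{g(q)-g(p^\dagger)}\lambda\le nC+2nM(r+nC+C).$$
For $r\le8n$, this bounds $\|y-q\|_\infty$ by a fixed polynomial in $n$, $C$ and $M$. Let $\alpha_0$ be the smallest power of two exceeding that bound. Then $q$ minimizes $G$ over $q+2\alpha_0\mathbb Z^V$. Consequently, every stage $\alpha$ starts at a minimizer $x$ of $G$ over $q+2\alpha\mathbb Z^V$.

**The length of a stage.** Among the minimizers of $G$ over $q+\alpha\mathbb Z^V$, choose $y$ closest to $x$ in the $\ell_1$-norm. Suppose that $\max_i(y_i-x_i)=N\alpha>0$.

We claim that all of $\alpha,2\alpha,\dots,N\alpha$ occur as entries of $y-x$. If $m\alpha$ is missing, where $0<m<N$, apply Lemma 1 with $a=(m-1)\alpha$ and $b=(m+1)\alpha$. The resulting vector is $\phi=2\alpha\chi_X$ for a non-empty set $X$. We have $G(x+\phi)\ge G(x)$, and so $G(y-\phi)\le G(y)$. But $y-\phi$ is closer to $x$ than $y$ is, a contradiction.

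By Claim 2 for $\alpha$ and $2\alpha$, all but $84r$ coordinates satisfy
$$|y_i-x_i|<\max\{\alpha,4r\}+\max\{2\alpha,4r\}\le8r\alpha.$$
Hence $N\le92r$. The negative entries of $y-x$ are bounded in the same way. By Proposition 1, applied to $p\mapsto G(q+\alpha p)$, the stage takes at most $184r+1$ iterations. There are $O(L)$ phases with $O(L)$ stages each, which proves the lemma. ∎

## C Lower Bound for Learning

With $A=1$ and the best $\beta$, Theorem 2 bounds the total loss by $2\sum_tf_t(u_t)+\tilde O(n+T+\sqrt{TP})$. We show that the terms $n$ and $\sqrt{TP}$ are necessary.

**Proposition 2.** *Let $A=1$, and let $k$ be an integer with $1\le k\le\min\{n/2,C\}$. For every deterministic learner and every $T$, there are lists $E_t$ and points $u_t\in[0,C]^V$ such that $f_t(u_t)=0$ and $h_t\ge k$ for all $t$, and $P\le2k^2T$. If $T\le n/(2k)$, we can also ensure $P=0$.*

*Proof.* In each round, take $k$ disjoint pairs of coordinates. Name each pair $i,j$ so that $\hat p_{t,j}\ge\hat p_{t,i}$, and put $p_j-p_i\le-k$ in $E_t$. Unless $k$ coordinates are discarded, a violation of at least $k$ remains. Hence $h_t\ge k$.

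Setting $u_{t,i}=k$ and $u_{t,j}=0$ satisfies all these inequalities. If we use the same pairs in every round, then $\|u_t-u_{t-1}\|_1\le2k^2$. If $T\le n/(2k)$, we can use fresh coordinates in every round, and a single point then satisfies all the lists. ∎

The first construction forces a total loss of $kT\ge\sqrt{TP/2}$. The second, with $k=\Theta(\sqrt n)$ and $C\ge k$, forces a loss of $\Omega(n)$ within $O(\sqrt n)$ rounds against a fixed benchmark of zero loss.
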